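\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareRobustCommand{\algname}{\textnormal{\textsc{Dec-BFTRL}}}
\DeclareRobustCommand{\solvername}{\textnormal{\textsc{HybridNewton}}}
\DeclareRobustCommand{\gaugename}{\textnormal{\textsc{GaugeDist}}}
\newcommand{\K}{\mathcal K}
\newcommand{\Cset}{\mathcal C}
\newcommand{\Uset}{\mathcal U}
\newcommand{\tl}{\widetilde\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Mixing the Potentials: A Short Proof of Square-Root Regret\\ for Dec-BFTRL under Separation Access}
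\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Lu, Pedramfar, and Aggarwal (2026). The theorem states that Decentralized Barrier Follow-the-Regularized-Leader (Dec-BFTRL) has $\widetilde O(\sqrt T)$ regret at every agent on upper-linearizable payoffs, with $\widetilde O(T)$ separation-oracle calls per agent. We keep the algorithm, the assumptions, and every constant. The original proof compares the agents with a hypothetical centralized learner and its exact gauge projection. Ours needs neither. Each agent's potential is an average of its neighbors' previous potentials plus one linear term, so the regret telescopes over the network as it does for a single learner. The projection step is analyzed using only the last separating hyperplane found by bisection. No result on gauge functions, FTRL, or self-concordance is imported.
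\end{abstract}

\section{Introduction}

Networks of sensors, robots, or servers often have to improve a shared objective of which each node observes only its own part. Many such objectives have diminishing returns without being concave, and upper-linearizability reduces their online maximization to a linear problem \citep{pedramfar2024}. On this reduction \citet{lu2026} built \algname, an algorithm that reaches the action set only through a separation oracle and has square-root regret at every node. We simplify the proof of their guarantee.

\paragraph{Problem Setting and Metric.}
There are $N$ agents, a horizon $T$, and a convex action set $\K$. The payoff $f_{t,j}$ of agent $j$ in round $t$ is fixed in advance, and only agent $j$ gets feedback on it. Neighbors communicate once per round. If agent $a$ plays $x_{a,1},\dots,x_{a,T}$, its $\alpha$-regret is
\[
\mathfrak R_\alpha^a(T):=\mathbb E\left[\alpha\max_{y\in\K}\sum_{t=1}^T\mathsf F_t(y)-\sum_{t=1}^T\mathsf F_t(x_{a,t})\right],
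\qquad \mathsf F_t:=\frac1N\sum_{j=1}^Nf_{t,j}.
\]

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Numbers in the middle column refer to \citet{lu2026}.}
\label{tab:comparison}
\medskip
\begin{tabular}{>{\raggedright\arraybackslash}p{0.15\textwidth}>{\raggedright\arraybackslash}p{0.44\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}}
\toprule
\textbf{Step} & \textbf{\citet{lu2026}} & \textbf{This work}\\
\midrule
Surrogate regret & Average potential, be-the-leader and stability for its minimizer, then a consensus bound to return to the agents (Lemmas 3--5) & One telescoping inequality, with no consensus bound (Lemma~\ref{lem:regret})\\
\addlinespace
Projection and surrogate loss & Imported gauge and subgradient results, an auxiliary loss with three cases, and comparison with the exact projection (Lemmas 1, 7--9) & One separating hyperplane (Lemma~\ref{lem:gauge})\\
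\addlinespace
Local solver & Four imported facts on self-concordance (Lemmas 6, 10, 11, Proposition 1) & Factoring one quadratic (Lemma~\ref{lem:solver})\\
\addlinespace
Disagreement & Unrolled dual recursion, transferred through the projected average minimizer (Lemmas 3, 4, 7) & The same unrolling, applied to two agents directly (Lemma~\ref{lem:disagreement})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
The closest work is \citet{lu2026}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. Its bisection routine and surrogate loss come from \citet{mhammedi2022,mhammedi2025}, whose reduction is related to that of \citet{cutkosky2018}. Its network analysis follows the usual pattern for distributed dual averaging \citep{duchi2012,hosseini2013}: one bounds the regret of a centralized learner that holds the average dual state, and then bounds each agent's distance from that learner.

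A second tradition tracks the sum of the agents' squared distances to the comparator \citep{nedic2010}; see \citet[Section~2.3]{yuan2026} for an exposition. \citet[Lemma~2]{yu2018} prove a Bregman version for a pure averaging step, with a remainder summed over the edges. They use it to control a consensus residual in an offline method with a positive semidefinite mixing matrix. In \algname{} the feedback is taken \emph{before} mixing, and the matrix may have negative eigenvalues. We therefore ask:
\begin{center}
\emph{Can the guarantee of \algname{} be read directly from the agents' own potentials\\ and the hyperplanes that their oracles return?}
\end{center}
It can, and Table~\ref{tab:comparison} lists the steps that this removes.

\paragraph{Contributions.}
We prove Theorem~1 of \citet{lu2026} in full, including the correctness of both subroutines. Four short lemmas replace ten lemmas, one proposition, and the outside results on which they rest. The proofs use only calculus, linear algebra, and elementary convexity, and all citations are for credit. The four applications in that paper use only the statement of the theorem, so they follow as before.

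\paragraph{Technical Novelties.}
The savings come from three changes.
\begin{enumerate}
\item \textbf{Regret without consensus.} We telescope the comparator's total suboptimality in the local potentials. For one agent this is a standard analysis of FTRL \citep{mcmahan2017}. On a network it leaves an edge remainder like that of \citet{yu2018}. The step we add is \eqref{eq:symmetrize}: pairing the two orientations of each edge shows that the remainder pays for the movement of every agent's own minimizer. This removes the centralized learner.

\item \textbf{One hyperplane for both geometric estimates.} Bisection ends with a normal vector satisfying the linear inequalities \eqref{eq:certificate}. Evaluating them at the comparator gives the surrogate bound. Evaluating them at another agent's feasible point shows that the approximate projection is stable. This removes the gauge function and the exact projection.

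\item \textbf{Termination by descent alone.} The theorem needs the Newton solver to stop at an accurate point, and quadratic convergence is unnecessary for that. The estimates we use are classical \citep{nesterov1994}. We derive them by factoring the barrier's argument along a line, a device familiar from hyperbolic barriers \citep{guler1997}.
\end{enumerate}

\section{Preliminaries}

The model in this section and the algorithm in the next are those of \citet{lu2026}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The agent indices $a,b,j$ range over $[N]=\{1,\dots,N\}$, and sums over $t$ range over $[T]$. The $N\times N$ matrix with all entries $1/N$ is $J$.

\subsection{Definitions}

\paragraph{Separation oracle.}
Queried at $x$, a separation oracle for $\K$ either reports that $x\in\K$ or returns a normal $\xi$ with $\ip{\xi}{z}<\ip{\xi}{x}$ for all $z\in\K$. One such query also answers a query for any given translate of $\K$.

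\begin{definition}[Upper-linearizable class; \citealp{pedramfar2024}]
\label{def:linearizable}
Let $\alpha\in(0,1]$ and $\beta>0$. A class $\mathcal F$ of functions on $\K$ is $(\alpha,\beta)$-upper-linearizable if there are maps $h:\K\to\K$ and $\mathfrak g:\mathcal F\times\K\to\mathbb R^d$ with
\[
\alpha f(y)-f(h(w))\le\beta\ip{\mathfrak g(f,w)}{y-w}\qquad(f\in\mathcal F,\ w,y\in\K).
\]
\end{definition}

\paragraph{Online protocol.}
In round $t$, agent $a$ chooses $w_{a,t}\in\K$ and plays $x_{a,t}=h(w_{a,t})$. A query wrapper then turns its access to $f_{t,a}$ into a random vector $q_{a,t}$. The wrapper enters the analysis only through Assumption~\ref{ass:feedback}.

\subsection{Assumptions}

\begin{assumption}[Geometry]
\label{ass:geometry}
The compact convex set $\K\subseteq\mathbb R^d$ is given by a separation oracle, together with $x_0$ and $0<r\le R$ for which $\Cset:=\K-x_0$ satisfies $r\mathbb B\subseteq\Cset\subseteq R\mathbb B$. Put $\kappa:=R/r$.
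\end{assumption}

\begin{assumption}[Network]
\label{ass:network}
The mixing matrix $W$ is symmetric, has nonnegative entries and unit row sums, and vanishes on pairs of distinct agents that are not neighbors. Moreover $\rho:=\|W-J\|<1$. Put $\delta:=1-\rho$.
\end{assumption}

\begin{assumption}[Feedback]
\label{ass:feedback}
Almost surely $\|q_{a,t}\|\le G$ and $\mathbb E[q_{a,t}\mid\mathcal F_t^-]=\mathfrak g(f_{t,a},w_{a,t})$. Here $G>0$, and $\mathcal F_t^-$ is the history preceding the feedback of round $t$, which includes $w_{1,t},\dots,w_{N,t}$.
\end{assumption}

\begin{assumption}[Payoff stability]
\label{ass:stability}
Every function $f_{t,j}\circ h$ is $L_\phi$-Lipschitz on $\K$.
\end{assumption}

The matrix $W$ fixes the all-ones vector, and its eigenvalues on the orthogonal complement lie in $[-\rho,\rho]$. Hence, with $\rho^0:=1$,
\begin{equation}
\label{eq:spectrum}
I+W\succeq\delta I,\qquad \|W^k-J\|\le\rho^k\quad(k\ge0).
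\end{equation}

\section{Decentralized Barrier Follow the Regularized Leader}

\subsection{Main Algorithm}

Let $\Uset$ be the open ball of radius $R$ about the origin, and let $\mu>0$. The dual state $\theta_{a,t}$ of agent $a$ defines a potential on $\Uset$:
\[
\Psi_{a,t}(u):=\Phi(u)+\ip{\theta_{a,t}}{u},\qquad
\Phi(u):=-\log(R^2-\|u\|^2)+\frac\mu2\|u\|^2 .
\]
The function $\Phi$ tends to infinity at the boundary, and differentiation gives $\nabla^2\Phi\succeq mI$ with $m:=\mu+2/R^2$. So $\Psi_{a,t}$ has a unique minimizer $u^\star_{a,t}\in\Uset$, and
\begin{equation}
\label{eq:growth}
\Psi_{a,t}(u)\ge\Psi_{a,t}(u^\star_{a,t})+\frac\mu2\|u-u^\star_{a,t}\|^2\qquad(u\in\Uset).
\end{equation}
Algorithm~\ref{alg:main} approximates this minimizer with \solvername{} and scales the result into $\Cset$ with the bisection routine \gaugename. The two subroutines are written out in Appendices~\ref{app:gauge} and~\ref{app:solver}.

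\begin{algorithm}[ht]
\caption{\algname{} \citep{lu2026}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\theta_{a,1}\leftarrow0$ and $u_{a,1}\leftarrow0$ for all $a$
\FOR{$t=1,\dots,T$, at all agents $a$ in parallel}
\STATE $(S_{a,t},s_{a,t})\leftarrow\gaugename(u_{a,t})$
\STATE $p_{a,t}\leftarrow u_{a,t}/(1+S_{a,t})$ and $w_{a,t}\leftarrow x_0+p_{a,t}$
\STATE Play $h(w_{a,t})$, observe $q_{a,t}$, and put $\ell_{a,t}\leftarrow-q_{a,t}$
\STATE $\tl_{a,t}\leftarrow\ell_{a,t}-\mathbf 1\{\ip{\ell_{a,t}}{u_{a,t}}<0\}\,\ip{\ell_{a,t}}{p_{a,t}}\,s_{a,t}$
\STATE $\theta_{a,t+1}\leftarrow\sum_bW_{ab}\theta_{b,t}+\tl_{a,t}$
\STATE If $t<T$, put $u_{a,t+1}\leftarrow\solvername(\Psi_{a,t+1},u_{a,t})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Guarantee}

We use the original parameters: barrier weight $1$, bisection precision $1/T$, solver tolerance $R/T$, and
\begin{equation}
\label{eq:parameters}
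\widetilde G:=2\kappa G,\qquad \mu:=\frac{\widetilde G}{R}\sqrt{2T\left(1+\frac1\delta\right)}.
\end{equation}
The bound involves the two quantities
\[
M_a(W):=\sum_{k=0}^\infty\sum_b\left|(W^k)_{ab}-\frac1N\right|,\qquad
\mathcal B_T:=\beta\left[3GR+\widetilde GR+\log T+\widetilde GR\sqrt{2T\left(1+\frac1\delta\right)}\right].
\]

\begin{theorem}[Theorem 1 of \citealp{lu2026}]
\label{thm:main}
Let all payoffs $f_{t,j}$ lie in one $(\alpha,\beta)$-upper-linearizable class, and let Assumptions~\ref{ass:geometry}--\ref{ass:stability} hold. Then Algorithm~\ref{alg:main} with these parameters satisfies, for every agent $a$,
\begin{equation}
\label{eq:main}
\mathfrak R_\alpha^a(T)\le\mathcal B_T+2L_\phi R(2+\kappa)
+L_\phi(1+\kappa)R\sqrt{\frac{T\delta}{2(1+\delta)}}\left(M_a(W)+\frac1\delta\right).
\end{equation}
Apart from any calls made inside the wrapper, each agent queries the separation oracle at most $T(1+\lceil\log_2(4\kappa^2T)\rceil)$ times.
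\end{theorem}

The coefficient $M_a(W)$ is estimated as in \citet{duchi2012} and \citet{lu2026}. Its $k$th term is at most $2$, and also at most $\sqrt N\rho^k$ by \eqref{eq:spectrum} and Cauchy--Schwarz. Splitting the series at $k=\lceil(\log N)/(2\delta)\rceil$ gives $M_a(W)\le2+(1+\log N)/\delta$. Thus \eqref{eq:main} is $O((1+\log N)\sqrt{T/\delta})$ when the other constants are fixed.

\section{Analysis}

We state four lemmas, deduce the theorem, and prove the lemmas in the appendices. All four hold on every sample path on which $\|q_{j,t}\|\le G$ for all $j$ and $t$. Throughout,
\[
\Gamma:=(1+\kappa)G\le\widetilde G .
\]

\subsection{Gauge Projection and Surrogate Loss}

\begin{lemma}[Projection step]
\label{lem:gauge}
For all agents $a,j$, rounds $t$, and points $z\in\Cset$, we have $w_{j,t}\in\K$, $\|\tl_{j,t}\|\le\Gamma$, and
\begin{align}
\ip{\ell_{j,t}}{p_{j,t}-z}&\le\ip{\tl_{j,t}}{u_{j,t}-z}+GR/T,\label{eq:surrogate}\\
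\|p_{a,t}-p_{j,t}\|&\le(1+\kappa)\|u_{a,t}-u_{j,t}\|+R/T.\label{eq:stable}
\end{align}
On an input in $\Uset$, \gaugename{} makes at most $1+\lceil\log_2(2\kappa^2T)\rceil$ oracle calls.
\end{lemma}

\subsection{Network Mixing and Local Potentials}

All agents use the same $\Phi$, and the rows of $W$ sum to one. The dual update is therefore an identity between functions:
\begin{equation}
\label{eq:mixing}
\Psi_{j,t+1}=\sum_bW_{jb}\Psi_{b,t}+\ip{\tl_{j,t}}{\cdot\,}.
\end{equation}
Together with \eqref{eq:growth}, it yields the central estimate.

\begin{lemma}[Regret of the local minimizers]
\label{lem:regret}
For every $v\in\Uset$,
\[
\frac1N\sum_{t,j}\ip{\tl_{j,t}}{u^\star_{j,t}-v}\le\Phi(v)-\Phi(0)+\frac{T\Gamma^2}{\mu\delta}.
\]
\end{lemma}

\begin{remark}[Role of the spectrum]
The proof of Lemma~\ref{lem:regret} uses only the first half of \eqref{eq:spectrum}. So $\delta$ may be replaced there by $1+\lambda_{\min}(W)$, which is at least $1$ whenever $W\succeq0$, however slowly the network mixes. Connectivity is needed only to evaluate one agent's action on another agent's payoff. That is the purpose of the next lemma.
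\end{remark}

\begin{lemma}[Disagreement]
\label{lem:disagreement}
For every agent $a$ and round $t$,
\[
\frac1N\sum_j\|u^\star_{a,t}-u^\star_{j,t}\|\le\frac\Gamma\mu\left(M_a(W)+\frac1\delta\right).
\]
\end{lemma}

\subsection{Local Solve Accuracy}

\begin{lemma}[Local solver]
\label{lem:solver}
Every call to \solvername{} stops, and for all $j$ and $t$ we have $u_{j,t}\in\Uset$ and $\|u_{j,t}-u^\star_{j,t}\|\le R/T$.
\end{lemma}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y$ maximize $\sum_t\mathsf F_t$ over $\K$. It is deterministic because the payoffs are fixed in advance. By Definition~\ref{def:linearizable} and Assumption~\ref{ass:stability},
\[
\alpha f_{t,j}(y)-f_{t,j}(h(w_{a,t}))\le\beta\ip{\mathfrak g(f_{t,j},w_{j,t})}{y-w_{j,t}}+L_\phi\|w_{a,t}-w_{j,t}\|.
\]
Under the expectation, Assumption~\ref{ass:feedback} lets us replace $\mathfrak g(f_{t,j},w_{j,t})$ by $-\ell_{j,t}$. With $z:=y-x_0\in\Cset$, this gives $\mathfrak R_\alpha^a(T)\le\mathbb E[\beta A+L_\phi B]$, where
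\[
A:=\frac1N\sum_{t,j}\ip{\ell_{j,t}}{p_{j,t}-z},\qquad
B:=\frac1N\sum_{t,j}\|p_{a,t}-p_{j,t}\|.
\]

\textbf{Linear regret.}
Put $v:=(1-1/T)z\in\Uset$. Since $1-\|v\|^2/R^2\ge1/T$, we have $\Phi(v)-\Phi(0)\le\log T+\mu R^2/2$. By Lemma~\ref{lem:solver}, the vectors $u_{j,t}-z$ and $u^\star_{j,t}-v$ are at distance at most $2R/T$. Hence \eqref{eq:surrogate} and Lemma~\ref{lem:regret} give
\[
A\le GR+2\Gamma R+\log T+\frac{\mu R^2}2+\frac{T\Gamma^2}{\mu\delta}.
\]

\textbf{Disagreement.}
By \eqref{eq:stable} and Lemma~\ref{lem:solver},
$\|p_{a,t}-p_{j,t}\|\le(1+\kappa)\|u^\star_{a,t}-u^\star_{j,t}\|+(3+2\kappa)R/T$.
Hence Lemma~\ref{lem:disagreement} gives
\[
B\le(3+2\kappa)R+(1+\kappa)\frac{T\Gamma}\mu\left(M_a(W)+\frac1\delta\right).
\]

\textbf{Parameters and oracle calls.}
We have $G+2\Gamma=3G+\widetilde G$ and $3+2\kappa\le2(2+\kappa)$. From \eqref{eq:parameters} and $\Gamma\le\widetilde G$,
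\[
\frac{T\Gamma^2}{\mu\delta}\le\frac{\mu R^2}2,\qquad
\mu R^2=\widetilde GR\sqrt{2T\left(1+\frac1\delta\right)},\qquad
\frac{T\Gamma}\mu\le R\sqrt{\frac{T\delta}{2(1+\delta)}}.
\]
So $\beta A\le\mathcal B_T$, and $L_\phi B$ is at most the sum of the other two terms of \eqref{eq:main}. Each agent runs \gaugename{} on $T$ inputs, all in $\Uset$ by Lemma~\ref{lem:solver}, so Lemma~\ref{lem:gauge} gives the oracle count.
\end{proof}

\section{Conclusion, Limitations, and Future Work}

The guarantee of \algname{} follows from the mixing identity \eqref{eq:mixing}, one separating hyperplane per agent and round, and a standard disagreement estimate. The argument also separates learning from agreement, since the regret of the agents on their own losses is bounded without showing that they are close to each other.

We have not changed the rate of the theorem or its need for a known interior ball. Our solver analysis proves termination and accuracy, which is what the theorem requires, and does not aim at a sharp iteration count. Inequality~\eqref{eq:symmetrize} uses the symmetry of $W$, so an extension to directed networks would need a substitute for it.

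\appendix

\section{Approximate Gauge Projection}
\label{app:gauge}

The routine $\gaugename(u)$ is due to \citet{mhammedi2025}. We state it in the form used by \citet{lu2026}, with precision $1/T$.
\begin{enumerate}
\item Query the separation oracle for $\Cset$ at $u$. If $u\in\Cset$, return $(S,s)=(0,0)$. Otherwise store the normal $\xi$ and put $(\zeta_-,\zeta_+)=(0,1)$.
\item While $\zeta_+-\zeta_->r^2/(2T\|u\|^2)$, query at $\zeta u$, where $\zeta=(\zeta_-+\zeta_+)/2$. If $\zeta u\in\Cset$, put $\zeta_-=\zeta$. Otherwise put $\zeta_+=\zeta$ and replace $\xi$ by the new normal.
\item Return $S=1/\zeta_--1$ and $s=\xi/\ip{\xi}{\zeta_+u}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
Every query after the first halves the bracket, which gives the oracle count. We claim that the output and the point $p:=u/(1+S)$ satisfy $S\ge0$, $p\in\Cset$, and
\begin{equation}
\label{eq:certificate}
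\ip sz\le1,\qquad S\le\ip{s}{u-z}+1/T\qquad\text{for all }z\in\Cset .
\end{equation}
This is clear if $u\in\Cset$. Otherwise $\zeta_-u\in\Cset$, and $\xi$ separates $\zeta_+u$ from $\Cset$, throughout the loop. As $0\in\Cset$, the denominator of $s$ is positive, so $\ip sz\le1$ on $\Cset$ and $\ip su=1/\zeta_+$. Since $\zeta_+u\notin\Cset$, we have $r/\|u\|<\zeta_+\le1$, so the final bracket has width at most $\zeta_+^2/(2T)$. Hence $\zeta_-\ge\zeta_+/2>0$ and $1/\zeta_--1/\zeta_+\le1/T$. Therefore $p=\zeta_-u\in\Cset$, $S\ge0$, and $S\le\ip su-1+1/T$, which proves the claim. Because $r\mathbb B\subseteq\Cset$, the first part of \eqref{eq:certificate} also gives $\|s\|\le1/r$.

\textbf{Surrogate bound.}
Drop the indices $j,t$. Since $u=(1+S)p$, the surrogate is $\tl=\ell+cs$ with $c:=\max\{0,-\ip\ell p\}\le GR$. Thus $\|\tl\|\le G+GR/r=\Gamma$, and by \eqref{eq:certificate},
\[
\ip{\ell}{p-u}=-S\ip\ell p\le cS\le\ip{cs}{u-z}+GR/T .
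\]
Adding $\ip{\ell}{u-z}$ to both sides gives \eqref{eq:surrogate}.

\textbf{Stability.}
Take two runs $(u,S,s,p)$ and $(u',S',s',p')$, labeled so that $S\ge S'$. Apply \eqref{eq:certificate} for the first run at the point $z=p'=u'-S'p'$:
\[
S\le\ip{s}{u-u'}+S'\ip{s}{p'}+1/T\le\|u-u'\|/r+S'+1/T .
\]
Now $(1+S)(p-p')=u-u'-(S-S')p'$ and $\|p'\|\le R$. So $\|p-p'\|\le\|u-u'\|+R(S-S')$, and \eqref{eq:stable} follows.
\end{proof}

\section{HybridNewton: The Local Solver}
\label{app:solver}

For a potential $F=\Phi+\ip\theta{\cdot\,}$ and $u\in\Uset$, the Newton direction and decrement are
\[
\eta(u):=-[\nabla^2F(u)]^{-1}\nabla F(u),\qquad \lambda(u):=\sqrt{-\ip{\nabla F(u)}{\eta(u)}}.
\]
With $\varepsilon:=R/T$, the routine $\solvername(F,u)$ of \citet{lu2026} runs two loops in order and then returns $u$.
\begin{enumerate}
\item While $\lambda(u)>1/4$, take the damped step $u\leftarrow u+\eta(u)/(1+\lambda(u))$.
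\item While $\lambda(u)>\lambda_0:=\sqrt m\,\varepsilon/(1+\sqrt m\,\varepsilon)$, take the full step $u\leftarrow u+\eta(u)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
We have $u_{j,1}=u^\star_{j,1}=0$, so by induction it suffices to treat one call started in $\Uset$. Let $u^\star$ minimize $F$. For $u\in\Uset$ and $e\in\mathbb R^d$, put $\lambda:=\lambda(u)$, $\varphi(\tau):=F(u+\tau e)$, and $n:=\sqrt{\varphi''(0)}\ge\sqrt m\,\|e\|$. A line through $u$ meets the boundary sphere twice, so there are real $c_1,c_2$ (both zero if $e=0$) with
\[
R^2-\|u+\tau e\|^2=(R^2-\|u\|^2)(1-c_1\tau)(1-c_2\tau).
\]
Then $\varphi''(\tau)=\mu\|e\|^2+\sum_ic_i^2/(1-c_i\tau)^2$. In particular $|c_i|\le n$, and so for $\tau\ge0$
\begin{equation}
\label{eq:sandwich}
\frac{n^2}{(1+n\tau)^2}\le\varphi''(\tau)\le\frac{n^2}{(1-n\tau)^2}.
\end{equation}
The lower bound holds whenever $u+\tau e\in\Uset$. The upper bound holds whenever $n\tau<1$, and in that case the factorization shows that $u+\tau e\in\Uset$.

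\textbf{Accuracy.}
Take $e=u^\star-u$, so that $\varphi'(1)=0$. Cauchy--Schwarz in the Hessian norm and \eqref{eq:sandwich} give
$\lambda n\ge-\varphi'(0)=\int_0^1\varphi''\ge n^2/(1+n)$.
If $\lambda<1$, it follows that
\begin{equation}
\label{eq:accuracy}
\sqrt m\,\|u-u^\star\|\le n\le\frac\lambda{1-\lambda},\qquad
F(u)-F(u^\star)\le-\varphi'(0)\le\frac{\lambda^2}{1-\lambda}.
\end{equation}
Thus the exit condition $\lambda\le\lambda_0$ implies $\|u-u^\star\|\le\varepsilon$.

\textbf{Termination.}
Take $e=\eta(u)$, so that $n=\lambda$ and $\varphi'(0)=-\lambda^2$. If $0\le\tau<1/\lambda$, the step $\tau e$ stays in $\Uset$. Integrating \eqref{eq:sandwich} twice shows that it lowers $F$ by at least
\[
\tau\lambda^2+\tau\lambda+\log(1-\tau\lambda).
\]
For the damped step this equals $\omega(\lambda):=\lambda-\log(1+\lambda)$, which is positive and increasing for $\lambda>0$. Since $F$ is bounded below, the first loop ends. At that point $F(u)-F(u^\star)\le1/12$ by \eqref{eq:accuracy}.

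Any point with $F(u)-F(u^\star)\le1/12$ has $\lambda<1/2$, since otherwise a damped step from it would lower $F$ by at least $\omega(1/2)>1/12$. So the full step from such a point stays in $\Uset$ and lowers $F$ by at least
\[
\lambda^2+\lambda+\log(1-\lambda)\ge\frac{\lambda^2}2-\frac{\lambda^3}{3(1-\lambda)}\ge\frac{\lambda^2}6 .
\]
The bound $1/12$ therefore persists, and every pass of the second loop lowers $F$ by at least $\lambda_0^2/6$. This loop ends as well.
\end{proof}

\section{Proof of Lemma~\ref{lem:regret}}

\begin{proof}
Let $\Delta_t:=\sum_b\bigl(\Psi_{b,t}(v)-\Psi_{b,t}(u^\star_{b,t})\bigr)\ge0$ for $1\le t\le T+1$. Fix $t\le T$ and write $y_j:=u^\star_{j,t}$, $y_j^+:=u^\star_{j,t+1}$, and $e_j:=y_j^+-y_j$. Evaluate \eqref{eq:mixing} at $v$ and at $y_j^+$, and bound each $\Psi_{b,t}(y_j^+)$ from below by \eqref{eq:growth}:
\[
\Psi_{j,t+1}(v)-\Psi_{j,t+1}(y_j^+)\le\sum_bW_{jb}\Bigl(\Psi_{b,t}(v)-\Psi_{b,t}(y_b)-\frac\mu2\|y_j^+-y_b\|^2\Bigr)+\ip{\tl_{j,t}}{v-y_j^+}.
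\]
The columns of $W$ sum to one, so summing over $j$ gives
\begin{equation}
\label{eq:onestep}
\sum_j\ip{\tl_{j,t}}{y_j^+-v}\le\Delta_t-\Delta_{t+1}-\frac\mu2\sum_{j,b}W_{jb}\|y_j^+-y_b\|^2 .
\end{equation}
The terms $(j,b)$ and $(b,j)$ of the last sum have the same weight, and $(y_j^+-y_b)+(y_b^+-y_j)=e_j+e_b$. Using $\|x\|^2+\|x'\|^2\ge\frac12\|x+x'\|^2$ and then \eqref{eq:spectrum},
\begin{equation}
\label{eq:symmetrize}
\sum_{j,b}W_{jb}\|y_j^+-y_b\|^2\ge\frac14\sum_{j,b}W_{jb}\|e_j+e_b\|^2
=\frac12\sum_{j,b}(I+W)_{jb}\ip{e_j}{e_b}\ge\frac\delta2\sum_j\|e_j\|^2 .
\end{equation}
Insert this in \eqref{eq:onestep} and use $\|\tl_{j,t}\|\le\Gamma$ to pass from $y_j^+$ to $y_j$:
\[
\sum_j\ip{\tl_{j,t}}{y_j-v}\le\Delta_t-\Delta_{t+1}+\sum_j\Bigl(\Gamma\|e_j\|-\frac{\mu\delta}4\|e_j\|^2\Bigr)
\le\Delta_t-\Delta_{t+1}+\frac{N\Gamma^2}{\mu\delta}.
\]
Sum over $t$ and divide by $N$. The lemma follows since $\Delta_{T+1}\ge0$ and $\Delta_1=N(\Phi(v)-\Phi(0))$.
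\end{proof}

\section{Proof of Lemma~\ref{lem:disagreement}}

This is the unrolling argument of \citet{duchi2012}, with the row coefficient $M_a(W)$ retained as in \citet{lu2026}.

\begin{proof}
Apply \eqref{eq:growth} to $\Psi_{a,t}$ at $u^\star_{j,t}$ and to $\Psi_{j,t}$ at $u^\star_{a,t}$, and add. The values of $\Phi$ cancel, leaving
\[
\mu\|u^\star_{a,t}-u^\star_{j,t}\|^2\le\ip{\theta_{a,t}-\theta_{j,t}}{u^\star_{j,t}-u^\star_{a,t}},
\qquad\text{so}\qquad
\mu\|u^\star_{a,t}-u^\star_{j,t}\|\le\|\theta_{a,t}-\theta_{j,t}\|.
\]
Let $\Lambda_t$ be the matrix with rows $\tl_{1,t},\dots,\tl_{N,t}$. By the dual update, $\theta_{j,t}$ is row $j$ of $\sum_{k=0}^{t-2}W^k\Lambda_{t-1-k}$. All rows of $J$ are equal, so $\theta_{a,t}-\theta_{j,t}=D_a-D_j$, where $D_j$ is row $j$ of
\[
D:=\sum_{k=0}^{t-2}(W^k-J)\Lambda_{t-1-k}.
\]
The triangle inequality gives $\|D_a\|\le\Gamma M_a(W)$. Cauchy--Schwarz, \eqref{eq:spectrum}, and $\|\Lambda_t\|_{\mathrm F}\le\sqrt N\,\Gamma$ give
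\[
\frac1N\sum_j\|D_j\|\le\frac{\|D\|_{\mathrm F}}{\sqrt N}\le\Gamma\sum_{k\ge0}\rho^k=\frac\Gamma\delta .
\]
Averaging $\mu\|u^\star_{a,t}-u^\star_{j,t}\|\le\|D_a\|+\|D_j\|$ over $j$ completes the proof.
\end{proof}

\end{document}
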